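# Approximate Conditional Invariance Suffices for the Oracle Target Risk in Anticausal Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chen, Ha and Yu (2025) bound the target risk of their IW-CIP algorithm by the risk of the best conditionally invariant classifier, plus estimation errors and the deviation $\Psi$ of the learned features from conditional invariance. Neither $\Psi$ nor the gap to the oracle target classifier need vanish with more data. We remove both in their general anticausal model, without target labels. If the features separate the source classes by $\Gamma$ and $\Psi<\Gamma/2$, our estimator reaches the oracle risk of any translation-closed VC class at the parametric rate, up to logarithmic factors. Label shift and target perturbations may be arbitrarily large. The noise may be any unknown sub-exponential law, with atoms and dependent coordinates allowed. We show that the threshold $\Gamma/2$ is sharp, that the rate is optimal up to logarithms, and that some restriction on the noise is necessary. The main tool is an inequality that recovers the components of a location mixture with no smoothness assumption on its kernel.

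## 1 Introduction

In domain adaptation (DA), a classifier is built from labeled source data and unlabeled target data, and is judged on the target distribution. Any guarantee rests on an assumption linking the domains. One such assumption is the existence of *conditionally invariant components* (CICs): features whose law given the label is the same in every domain (Gong et al., 2016; Heinze-Deml and Meinshausen, 2021).

Wu et al. (2025) turned this assumption into a finite-sample guarantee. They learn CICs with the conditional invariant penalty (CIP), use them to estimate the label shift, and retrain with importance weights. Their main theorem compares the resulting classifier, IW-CIP, with the best conditionally invariant classifier.

Two losses remain, even with unlimited data. An invariant classifier ignores the features that move, although these may carry most of the information about the target label. In addition, any failure of invariance in the target enters the bound linearly. We ask whether these losses belong to the problem or only to the method.

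### 1.1 Our contributions

We use CICs only to name the components of the target distribution. The components themselves are estimated from the unlabeled data. Naming is a discrete decision, so it tolerates a constant deviation from invariance.

First, we prove a target risk bound relative to the oracle classifier, with no additive $\Psi$ and no importance-weight error (Theorem 1). It is stated for arbitrary distributions, with a term measuring departure from the general anticausal model. Within that model it gives a near-parametric rate for nonlinear hypothesis classes and non-Gaussian noise (Corollary 1). Its condition on the features holds whenever the explicit bound of Wu et al. is below one (Proposition 2).

Second, we prove the inequality behind this bound: two separated location mixtures that nearly agree on a class of sets have components that nearly agree (Proposition 1). Only the tails of the kernel enter.

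Lastly, we prove lower bounds for the threshold, the rate and the noise condition (Theorem 2).

Section 2 gives the setup and earlier work, Section 3 the upper bounds, and Section 4 the lower bounds. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background and problem setup

### 2.1 Domain adaptation problem setup

Covariates lie in $\mathbb R^p$ and labels in $\{1,\dots,L\}$, with $L\ge2$. We observe independent i.i.d. samples from $M\ge1$ labeled sources and one unlabeled target. Let $S_y$ and $T_y$ be the laws of $X$ given $Y=y$ in the first source and in the target. The target class probabilities are $\pi_y>0$, and $T=\sum_y\pi_yT_y$.

The hypothesis class is $\mathcal H=\mathcal G\circ\Phi$, for a class $\Phi$ of feature maps and a class $\mathcal G$ of classifiers. The target risk is
$$\mathcal R(h)=\sum_y\pi_yT_y(h\ne y).$$
The oracle $h_{\rm oracle}$ minimizes $\mathcal R$ over $\mathcal H$. The classifier $h^\star=g^\star\circ\phi^\star$ minimizes it subject to exact conditional invariance of the features across all domains.

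**Definition 1 (General anticausal model; Wu et al., 2025).** In each domain, $X=f(Y)+\epsilon$. The label distribution and the centers $f(1),\dots,f(L)$ may depend on the domain. The noise $\epsilon$ is independent of $Y$ and has the same mean-zero law in every domain.

**Notation.** For a finite measure $\xi$, possibly complex, and a class of sets $\mathcal C$, put $\|\xi\|_{\mathcal C}=\sup_{A\in\mathcal C}|\xi(A)|$. We write $\|\xi\|_\phi$ when $\mathcal C$ consists of the sets $\{g\circ\phi=y\}$ with $g\in\mathcal G$ and $y\le L$. For a difference of two laws, this is the $\mathcal G$-divergence of Wu et al. The deviation from conditional invariance is
$$\Psi_\phi=\max_y\|T_y-S_y\|_\phi .$$
Its maximum over all $M$ sources is $\overline\Psi_\phi\ge\Psi_\phi$. Hats denote empirical laws, and $P_a=\delta_a*P$ is the translate of $P$ by $a$. The constants $C,c>0$ depend only on $L$. Suprema are assumed measurable.

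### 2.2 The baseline target risk bound

The main theorem of Wu et al. (2025, Section 3.3) states that, with high probability,
$$
\mathcal R(\widehat h_{\text{IW-CIP}})\le\mathcal R(h^\star)+\widehat\Lambda_{\phi^\star}+\frac2M\sum_{m=1}^M\|w^{(m)}-\widehat w^{(m)}\|_\infty+\overline\Psi_{\widehat\phi_{\text{IW-CIP}}}+\text{sampling error}.\tag{1}
$$
Here $\widehat\Lambda_{\phi^\star}$ is the empirical penalty of $\phi^\star$, and $w^{(m)}$ is the vector of target-to-source label ratios. They bound the $m$-th weight error by
$$2\kappa_m\sqrt L\,\overline\Psi_{\widehat\phi_{\rm CIP}}+\text{sampling error},\tag{2}$$
where $\kappa_m$ bounds the operator norm of the inverse confusion matrix of CIP in source $m$.

They then control $\overline\Psi$ in the general anticausal model when the noise is Gaussian, the features are linear, and the source perturbations dominate the target perturbation. They control $\mathcal R(h^\star)-\mathcal R(h_{\rm oracle})$ in a binary Gaussian example with many invariant coordinates.

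In general this gap is large. Take $\mathcal N(0,I_2)$ noise, balanced labels, linear classifiers, source centers $\pm(0.1,0)$ and target centers $\pm(0.1,10)$. Then $\mathcal R(h^\star)\approx0.46$, while the oracle risk is below $10^{-20}$.

### 2.3 Related work

**Going beyond invariant features.** JointDIP (Wu et al., 2025) has a population guarantee relative to $h^\star$ without label shift. Eastwood et al. (2023) consistently learn the target Bayes rule from stable pseudo-labels. They assume exact stability, and conditional independence of stable and unstable features given the label. We need neither. Chen and Bühlmann (2021) treat regression in linear structural models, and Ha and Chen (2025) and Kostin et al. (2026) use target labels. The bounds of Goddard and Xiang (2026) retain terms for deviation from their notion of invariance.

**Unmixing and labeling.** Estimating a mixture and then naming its components goes back to Castelli and Cover (1995). In DA, Zhang et al. (2013) fit class-wise location-scale changes. Rakotomamonjy et al. (2022) match target clusters to source classes, which is the closest algorithmic precedent; see also Kirchmeyer et al. (2022). Our contribution is a finite-sample oracle inequality for this strategy with unknown, non-smooth noise.

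**Finite mixtures.** Our fit is a minimum distance estimator in the style of Yatracos (1985). Chen (1995), Ho and Nguyen (2016) and Heinrich and Kahn (2018) obtain parameter rates for smooth, strongly identifiable kernels. Kalavasis et al. (2026) recover centers under Fourier decay conditions. Accurate centers are not enough here: when the noise has atoms, an arbitrarily small translation can change the probability of a decision region by a constant.

Our proof borrows random projection (Kalai et al., 2010), polynomial interpolation of atoms (Wu and Yang, 2020), a Carlson-type bound on Fourier coefficients, and the averaging device from Hörmander's (1983, Section 7.3) construction of fundamental solutions.

## 3 Unmix-CIP with oracle target risk guarantees

### 3.1 Our proposed algorithm

Let $\mathcal A$ consist of $\mathbb R^p$ and all translates of the sets $\{h=y\}$, for $h\in\mathcal H$ and $y\le L$. Translation adds no decision regions for halfspaces, decision trees, or networks with an affine first layer.

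Fix a compact, convex, symmetric set $\mathcal U\subset\mathbb R^p$ other than $\{0\}$. The default is the Euclidean unit ball. Put
$$|a|_{\mathcal U}=\max_{u\in\mathcal U}u^\top a,\qquad \mathcal B=\big\{A\cap\{x:u^\top x>t\}:A\in\mathcal A,\ u\in\mathcal U,\ t\in\mathbb R\big\}\supseteq\mathcal A .$$
Points are *$\rho$-separated* if their pairwise distances in $|\cdot|_{\mathcal U}$ are at least $\rho$.

Let $P$ and $\widehat P$ be the translates of $S_1$ and $\widehat S_1$ by a fixed vector $-x_0$. In the general anticausal model we take $x_0$ to be the center of $S_1$, so that $P$ is the noise law. The algorithm searches over all translates of $\widehat P$ and does not need to know $x_0$.

**Unmix-CIP.** The inputs are $\rho>0$ and a pilot feature map $\phi\in\Phi$, such as $\widehat\phi_{\rm CIP}$.

*Step 1.* Choose a probability vector $\widehat\pi$ and $\rho$-separated points $\widehat a_1,\dots,\widehat a_L$ that minimize $\|\sum_k\widehat\pi_k\widehat P_{\widehat a_k}-\widehat T\|_{\mathcal B}$ to within $1/n$. Here $n\ge2$ is the smallest size of the $L+1$ samples defining $\widehat S_1,\dots,\widehat S_L,\widehat T$.

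*Step 2.* Give component $k$ the label $\ell(k)\in\arg\min_y\|\widehat P_{\widehat a_k}-\widehat S_y\|_\phi$.

*Step 3.* Return a minimizer $\widehat h\in\mathcal H$ of $\widehat{\mathcal R}(h)=\sum_k\widehat\pi_k\widehat P_{\widehat a_k}(h\ne\ell(k))$.

### 3.2 Target risk upper bounds

**Definition 2 (Margin).** The class separation and the margin of $\phi$ are
$$\Gamma_\phi=\min_{y\ne y'}\|S_y-S_{y'}\|_\phi,\qquad\gamma_\phi=\Gamma_\phi-2\Psi_\phi .$$

**Definition 3 (Model deviation and noise tail).** Put
$$\Delta_\rho=\inf_{a_1,\dots,a_L\ \rho\text{-separated}}\ \max_y\|T_y-P_{a_y}\|_{\mathcal B},\qquad\tau(W)=\sup_{u\in\mathcal U}P\{x:|u^\top x|>W\}.$$

Thus $\Delta_\rho=0$ in the general anticausal model when the target centers are $\rho$-separated.

We condition on the source labels. Let $\mathfrak R$ be the largest Rademacher complexity of $\mathcal B$ over the $L+1$ samples. For $\alpha\in(0,1)$, set
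$$r=2\mathfrak R+\sqrt{\frac{\log((L+1)/\alpha)}n},\qquad c_L=(2L-1)(L+1).$$

**Theorem 1.** *With probability at least $1-\alpha$, simultaneously for all $\phi\in\Phi$ with $\Psi_\phi<\Gamma_\phi/2$ and all $0<\rho\le W$,*
$$\sup_{h\in\mathcal H}|\widehat{\mathcal R}(h)-\mathcal R(h)|\le\varepsilon\qquad\text{and}\qquad\mathcal R(\widehat h)\le\mathcal R(h_{\rm oracle})+2\varepsilon,$$
*with either of the following choices of $\varepsilon$.*

*(a) With no further assumption,*
$$\varepsilon=\frac C{\gamma_\phi}\Big(\frac W\rho\Big)^{c_L}\big(r+\Delta_\rho+\tau(W)\big)\log n .$$

*(b) If*
$$\tau(W)\le\tfrac14\quad\text{and}\quad\|P_a-P\|_{\mathcal A}\le B|a|_{\mathcal U}/\rho\ \text{ for all }a,\tag{3}$$
*then*
$$\varepsilon=\frac{C(1+B)}{\gamma_\phi}\Big(\frac W\rho\Big)^{2L-1}(r+\Delta_\rho).$$

The proof is in Appendix A.1. Compared with (1), the benchmark is $h_{\rm oracle}$, the penalty and weight terms are absent, and $\Psi_\phi$ affects only a multiplicative factor. The bound does not involve the target label probabilities or the distance between source and target centers. No sample splitting is needed, because the statement is uniform in $\phi$.

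The first inequality also estimates the target risk of every classifier in $\mathcal H$. The detection bound of Wu et al. (Section 4.1) leaves a slack of twice the source risk of the invariant classifier.

The proof uses only that the sets defining $\|\cdot\|_\phi$ belong to $\mathcal A$. One may therefore use the decision regions of a single classifier in $\mathcal H$ instead. If its error is at most $\beta$ on each class in both domains, then $\Gamma\ge1-2\beta$ and $\Psi\le\beta$, so any $\beta<1/4$ suffices.

#### 3.2.1 Recovering components from a mixture

The difference between the true and fitted mixing measures has at most $2L$ atoms, and nearby atoms come in pairs. The next result shows that the errors of different pairs cannot cancel.

**Proposition 1 (Unmixing inequality).** *Let $P$ be any probability law, with tail function $\tau$, and let $0<\rho\le W$. Let $\nu=\sum_kw_k\delta_{a_k}$ have at most $2L$ terms, with $w_k\in[-1,1]$. Suppose its indices are divided into groups of size one or two. Assume $|a_k-a_{k'}|_{\mathcal U}$ is at most $\rho/2$ within a group and at least $\rho/2$ across groups. For a group $J$, let $\nu_J=\sum_{k\in J}w_k\delta_{a_k}$.*

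*(a) For every integer $n\ge2$,*
$$\|\nu_J*P\|_{\mathcal A}\le C(W/\rho)^{c_L}\Big[\big(\|\nu*P\|_{\mathcal B}+\tau(W)\big)\log n+1/n\Big].$$

*(b) Under (3), $\|\nu_J*P\|_{\mathcal A}\le C(1+B)(W/\rho)^{2L-1}\|\nu*P\|_{\mathcal B}$.*

The proof is in Appendix A.2. Part (b) is close in spirit to classical inverse bounds for mixtures. Part (a) is the main new ingredient, and its proof never estimates a center. Up to a small remainder, it writes $\nu_J*P$ as a combination of translated and exponentially tilted copies of $\nu*P$, with total weight logarithmic in $n$.

#### 3.2.2 The margin condition and explicit rates

**Proposition 2.** *Let $\mathsf C_{ij}=\mathbb P(g\circ\phi(X)=i,Y=j)$ in the first source, for some $g\in\mathcal G$, and suppose $\|\mathsf C^{-1}\|_2\le\kappa$. If $4\kappa\sqrt L\,\Psi_\phi\le1$, then $\gamma_\phi\ge2/(\kappa\sqrt L)$.*

Substituting (2) into (1) produces the term $4\sqrt L\,\overline\Psi_{\widehat\phi_{\rm CIP}}M^{-1}\sum_m\kappa_m$. Hence, whenever the resulting bound is below one, CIP satisfies our margin condition for the source with the smallest $\kappa_m$. Replacing $\alpha$ by $\alpha/M$ makes Theorem 1 valid for all choices of source at once.

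**Corollary 1.** *Assume the general anticausal model. Let $\mathcal A$ have VC dimension $V$, let $\mathcal U$ span a space of dimension $q\le p$, and put $r_n=\sqrt{(V+q+\log(1/\alpha))/n}$. With probability at least $1-\alpha$, for every pilot with $\gamma_\phi>0$, the excess risk $\mathcal R(\widehat h)-\mathcal R(h_{\rm oracle})$ is at most:*

*(i) $C\gamma_\phi^{-1}(1+\sigma/\rho)^{c_L}r_n\log n$, if the target centers are $\rho$-separated and $\tau(\sigma)=0$;*

*(ii) $C\gamma_\phi^{-1}(1+\sigma\rho^{-1}\log n)^{c_L}r_n\log n$, if they are $\rho$-separated and $\tau(W)\le2e^{-W/\sigma}$ for all $W$;*

*(iii) $C\gamma_\phi^{-1}\rho^{-(2L-1)}r_n$, if $\rho\le\gamma_\phi$, the noise is $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\mathcal U=\{u:u^\top\Sigma_0u\le1\}$ with $\Sigma/2\preceq\Sigma_0\preceq2\Sigma$.*

Both results are proved in Appendix A.3. Case (iii) covers the Gaussian setting of Wu et al., including the example in Section 2.2. The matrix $\Sigma_0$ may be estimated from the data.

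A positive margin forces the target centers to be distinct. With the Euclidean ball and $\rho=1/\log n$, case (ii) therefore gives excess risk $n^{-1/2}\operatorname{polylog}n$ for every fixed instance with sub-exponential noise and a pilot whose margin stays bounded away from zero.

If $u_0^\top X$ is a linear CIC with distinct class means, we may take $\mathcal U=[-u_0,u_0]$. Then $q=1$, and only the tails of $u_0^\top\epsilon$ are restricted.

## 4 Target risk lower bounds

Take $M=1$, balanced labels $\pm1$, linear functionals for $\Phi$ and thresholds for $\mathcal G$. Then $\mathcal H$ is the class of halfspaces. The pilot is $\phi(x)=x_1$, and each domain provides $N$ observations. Estimators may be randomized and may return classifiers outside $\mathcal H$.

**Theorem 2.** *For every $N$ and every estimator $\widetilde h$, each statement below holds for some general anticausal model whose target centers are at Euclidean distance at least $2$.*

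*(a) With $p=2$, $\|\epsilon\|_2\le3$ and $\Psi_\phi=\Gamma_\phi/2=1/4$,*
$$\mathbb E\mathcal R(\widetilde h)-\mathcal R(h_{\rm oracle})\ge1/2.$$

*(b) With any given $2\le p\le N$, $\|\epsilon\|_2\le3$, $\Psi_\phi=0$ and $\Gamma_\phi\ge3/8$,*
$$\mathbb E\mathcal R(\widetilde h)-\mathcal R(h_{\rm oracle})\ge\tfrac1{32}\sqrt{(p-1)/N}.$$

*(c) With any given $\beta>0$, $p=2$, $\Psi_\phi=0$ and $\Gamma_\phi\ge1/3$,*
$$\mathbb E\mathcal R(\widetilde h)\ge\tfrac13-\beta,\qquad\mathcal R(h^\star)\le\tfrac13,\qquad\mathcal R(h_{\rm oracle})\le\tfrac16 .$$

The proof is in Appendix B. By (a), the threshold $\Psi_\phi<\Gamma_\phi/2$ cannot be relaxed even to equality. By (b), Corollary 1(i) is minimax optimal for halfspaces up to one logarithm, when the sample sizes are comparable. By (c), if the noise is unrestricted relative to the separation, no method improves uniformly on $h^\star$, even with a known exact CIC.

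## 5 Discussion

In the general anticausal model, approximate conditional invariance is enough to compete with the oracle. Several limitations remain.

Outside that model, Theorem 1 pays $\Delta_\rho$ and is not comparable with (1). Our constants grow quickly with $L$. In the Gaussian case, taking $\rho=1/(\kappa\sqrt L)$ puts a factor $\kappa^{2L}$ on the sampling error, whereas (2) is linear in $\kappa$. The gain is the removal of the terms that do not vanish with more data.

We do not know whether the logarithms in Theorem 1(a) are needed, and we do not claim that $c_L$ is the best exponent. Finally, like (1), our guarantee concerns the solution of a nonconvex problem and does not provide an efficient way to compute it.

## Appendix A. Proofs for Section 3

Write $\|\mu\|_1$ for the total mass of $|\mu|$. The classes $\mathcal A$ and $\mathcal B$ are translation invariant, so for either class $\mathcal C$,
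$$\|\mu*\xi\|_{\mathcal C}\le\|\mu\|_1\|\xi\|_{\mathcal C}.\tag{4}$$

### A.1 Proof of Theorem 1

By symmetrization, the bounded differences inequality and a union bound, with probability at least $1-\alpha$,
$$\|\widehat T-T\|_{\mathcal B}\le r,\qquad\|\widehat S_y-S_y\|_{\mathcal B}\le r\quad\text{for all }y.\tag{5}$$
The rest is deterministic. Put $e=r+\Delta_\rho\ge1/n$, and choose $\rho$-separated points $a_y$ with $\|T_y-P_{a_y}\|_{\mathcal B}\le e$. By (5), $\|\widehat P_a-P_a\|_{\mathcal B}\le e$ for all $a$.

**The fit.** The criterion of Step 1 is at most $3e$ at $(\pi,a)$, and hence at most $4e$ at $(\widehat\pi,\widehat a)$. Therefore
$$\nu=\sum_y\pi_y\delta_{a_y}-\sum_k\widehat\pi_k\delta_{\widehat a_k}\quad\text{satisfies}\quad\|\nu*P\|_{\mathcal B}\le7e .$$
Pair $a_y$ with $\widehat a_k$ when $|a_y-\widehat a_k|_{\mathcal U}<\rho/2$. Both families are $\rho$-separated, so each point has at most one partner. The pairs and the remaining singletons satisfy the hypotheses of Proposition 1. Thus $\|\nu_J*P\|_{\mathcal A}\le\eta$ for every group $J$, where $\eta$ is the bound in part (a) or (b) with $7e$ in place of $\|\nu*P\|_{\mathcal B}$.

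**The labels.** Consider a pair $(a_y,\widehat a_k)$, and let $d=\|P_{a_y}-P_{\widehat a_k}\|_{\mathcal A}$. Since $\mathbb R^p\in\mathcal A$, we have $|\pi_y-\widehat\pi_k|\le\eta$, and so $\pi_yd\le2\eta$. Passing through $P_{\widehat a_k}$, $P_{a_y}$, $T_y$ and $S_y$ gives
$$\|\widehat P_{\widehat a_k}-\widehat S_y\|_\phi\le\Psi_\phi+d+3e .$$
If $\ell(k)\ne y$, the same bound holds for $\widehat S_{\ell(k)}$. Then
$$\Gamma_\phi\le\|S_y-S_{\ell(k)}\|_\phi\le2\Psi_\phi+2d+8e .$$
Multiplying by $\pi_y$ shows that a mislabeled pair has $\pi_y\le(4\eta+8e)/\gamma_\phi$.

**The risk.** Up to an error $e$ each, $1-\mathcal R(h)$ and $1-\widehat{\mathcal R}(h)$ equal
$$\sum_y\pi_yP_{a_y}(h=y)\qquad\text{and}\qquad\sum_k\widehat\pi_kP_{\widehat a_k}(h=\ell(k)).$$
A singleton contributes at most $\eta$ to the difference of these sums. A pair contributes at most $\eta+\pi_y\mathbf 1\{\ell(k)\ne y\}$. Hence, for all $h\in\mathcal H$,
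$$|\widehat{\mathcal R}(h)-\mathcal R(h)|\le2e+2L\eta+L(4\eta+8e)/\gamma_\phi .$$
Since $\gamma_\phi\le1$, this proves the first claim. The second follows because $\widehat h$ minimizes $\widehat{\mathcal R}$. ∎

### A.2 Proof of Proposition 1

Put $\theta=\rho/W\le1$. Both parts use the following two constructions.

**A projection.** Let $d_1,\dots,d_N$ be the pairwise differences of atoms with $|d_i|_{\mathcal U}>0$, so that $N\le2L^2$. Choose $u_i\in\mathcal U$ with $u_i^\top d_i=|d_i|_{\mathcal U}$. Let $u=N^{-1}\sum_it_iu_i\in\mathcal U$, with $t_i$ independent and uniform on $[-1,1]$. If $N=0$, take $u=0$.

Conditioning on the other coefficients gives $\mathbb P(|u^\top d_i|<c|d_i|_{\mathcal U})\le cN$. For $c=1/(8L^4)$, some $u$ avoids all these events. Fix it, and put $z(x)=u^\top x/W$ and $b_k=z(a_k)$. Then
$$c|a_k-a_{k'}|_{\mathcal U}\le W|b_k-b_{k'}|\le|a_k-a_{k'}|_{\mathcal U}.\tag{6}$$
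So $|b_k-b_{k'}|$ is at most $\theta/2$ within a group and at least $c\theta/2$ across groups.

**Interpolating polynomials.** Let $I$ be a union of groups that contains $J=\{j\}$ or $J=\{j,j'\}$. Define
$$Q(t)=\prod_{k\in I\setminus J}\Big(1+\frac{t-b_j}{b_j-b_k}\Big).$$
It equals $1$ at $b_j$ and vanishes at $b_k$ for $k\in I\setminus J$. Its coefficient of $(t-b_j)^m$ is at most $C\theta^{-m}$ in modulus. For a pair, $|b_j-b_k|\le|b_{j'}-b_k|+\theta/2\le C|b_{j'}-b_k|$ for $k\notin J$. Hence
$$|Q(b_{j'})|\ge c,\qquad|Q(b_{j'})-1|\le C|b_{j'}-b_j|/\theta .\tag{7}$$
If $J$ is a pair with $b_{j'}\ne b_j$, set
$$Q_J(t)=Q(t)\Big(1+\frac{Q(b_{j'})^{-1}-1}{b_{j'}-b_j}(t-b_j)\Big),$$
and otherwise set $Q_J=Q$. Then $Q_J(b_k)=\mathbf 1\{k\in J\}$ for $k\in I$. The degree of $Q_J$ is at most $|I|-1$. By (7), its coefficients in powers of $t-b_j$ are at most $C\theta^{-(|I|-1)}$.

#### Part (a)

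Write $E=\|\nu*P\|_{\mathcal B}+\tau(W)$.

**Step 1: localization.** Let $P^0$ be the restriction of $P$ to $\{|z|\le1\}$. By (4),
$$\|\nu*P^0\|_{\mathcal B}\le CE,\qquad\|\nu_J*(P-P^0)\|_{\mathcal A}\le2\tau(W).\tag{8}$$
Order the $b_k$ and cut at every gap larger than $2$. No group is cut. Let $I$ be the resulting block that contains $J$, and let $\xi=\nu_I*P^0$.

Each $\delta_{a_k}*P^0$ is carried by $\{|z-b_k|\le1\}$. So $\xi$ is the restriction of $\nu*P^0$ to a slab $\{t_1<z\le t_2\}$. Taking a difference of two sets in $\mathcal B$ gives
$$|\xi(A\cap\{z>t\})|\le CE\qquad(A\in\mathcal A,\ t\in\mathbb R).$$
Renumber so that $I=\{1,\dots,K\}$, where $K\le2L$. Translating all atoms by a common vector changes none of these bounds, so we may assume $b=(b_1,\dots,b_K)\in[0,4L]^K$. On the support of $\xi$,
$$e^{sz}=e^{-2s}\mathbf 1\{z>-2\}+\int_{-2}^{4L+1}se^{st}\mathbf 1\{z>t\}\,dt .$$
Consequently,
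$$\|e^{sz}\xi\|_{\mathcal A}\le CE\qquad\text{for all }s\in\mathbb C\text{ with }|s|\le1.\tag{9}$$

**Step 2: moment vectors.** Let $\mathbf b_k=(1,b_k,\dots,b_k^{K-1})$. For $\vartheta$ in the torus $\mathbb T^K$, define
$$U(\vartheta)=\sum_{k=1}^Kw_ke^{i\vartheta_k}\mathbf b_k\in\mathbb C^K,$$
with coordinates $U_0,\dots,U_{K-1}$. Let $U^{J'}$ be the same sum over a group $J'\subseteq I$.

Coordinate $l$ of $U^{J'}$ is $\sum_{k\in I}w_ke^{i\vartheta_k}b_k^lQ_{J'}(b_k)$. We may replace $t^lQ_{J'}(t)$ by its remainder modulo $\prod_k(t-b_k)$. Since the $b_k$ are bounded, this remainder has degree below $K$ and coefficients at most $C\theta^{-(K-1)}$. Thus, for some $D=C\theta^{-(K-1)}\ge1$,
$$|U^{J'}(\vartheta)|\le D|U(\vartheta)|\qquad\text{for all }J'\text{ and }\vartheta.\tag{10}$$

**Step 3: Fourier coefficients at a single scale.** For $G$ on $\mathbb T^K$, let $\|\widehat G\|_1$ be the sum of the moduli of its Fourier coefficients. Let $F:\mathbb C^K\to\mathbb C$ be smooth in the real sense and supported in $\{|\zeta|\le2\}$, with derivatives of orders $0,\dots,K$ bounded by $C$. We claim that
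$$G=F(U/t)\quad\text{satisfies}\quad\|\widehat G\|_1\le CD^{K/2}\quad\text{for every }t>0.\tag{11}$$

For any $N_1,\dots,N_K\ge1$, apply the Cauchy–Schwarz inequality with weights $\prod_k(1+\lambda_k^2/N_k^2)$, and then Parseval's identity. Since $\sum_{m\in\mathbb Z}(1+m^2/N_k^2)^{-1}\le5N_k$,
$$\|\widehat G\|_1^2\le\prod_k(5N_k)\sum_{H\subseteq\{1,\dots,K\}}\Big(\prod_{k\in H}N_k^{-2}\Big)\|\partial_HG\|_{L^2}^2 .\tag{12}$$
Here $\partial_H$ differentiates once in each variable of $H$, and the torus has total measure one.

For each pair $\{k,k'\}$, replace the variable $\vartheta_{k'}$ by $\vartheta'=\vartheta_{k'}-\vartheta_k$. This only permutes Fourier coefficients. Each group now has one *common* variable $\vartheta_k$, and each pair also has one *relative* variable $\vartheta'$. In (12), assign the weight $D$ to common variables and $\max(1,|w_{k'}|/t)$ to relative ones.

All derivatives of $G$ vanish outside $\Omega=\{|U|\le2t\}$. On $\Omega$ we have three facts.

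- The derivative of $U$ in the common variable of $J'$ is $iU^{J'}$, which has norm at most $2Dt$ by (10).
- The derivative in a relative variable, and the mixed derivative in both variables of its pair, have norm at most $C|w_{k'}|$.
- Mixed derivatives across groups vanish.

Therefore $|\partial_H(U/t)|\le C\prod_{k\in H}N_k$ on $\Omega$ for nonempty $H$. The chain rule gives $|\partial_HG|\le C\,\mathbf 1_\Omega\prod_{k\in H}N_k$ for all $H$.

For a pair $J'$, coordinate $0$ of $U^{J'}$ has modulus
$$|w_k+w_{k'}e^{i\vartheta'}|\ge|w_{k'}||\sin\vartheta'|.$$
By (10), on $\Omega$ the variable $\vartheta'$ lies in a fixed set of measure at most $\min(1,2Dt/|w_{k'}|)$. The product of this bound and $\max(1,|w_{k'}|/t)$ is at most $2D$. Hence $|\Omega|\prod_kN_k\le(2D)^K$, and (12) proves (11).

**Step 4: smooth division.** For $\zeta=(\zeta_0,\dots,\zeta_{K-1})\in\mathbb C^K$, let $m(s;\zeta,b)$ solve
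$$\prod_{k=1}^K\Big(\frac d{ds}-b_k\Big)m=0,\qquad m^{(l)}(0)=\zeta_l\quad(0\le l<K).$$
This function is the first coordinate of $e^{s\mathsf M_b}\zeta$, where $\mathsf M_b$ is the companion matrix. It is entire in $s$, linear in $\zeta$, and jointly smooth, even when some $b_k$ coincide. It is not identically zero if $\zeta\ne0$. By uniqueness,
$$m(s;U(\vartheta),b)=\sum_kw_ke^{i\vartheta_k}e^{sb_k}.\tag{13}$$

At each point $(\zeta,b)$ of the compact set $\{|\zeta|=1\}\times[0,4L]^K$, there is a radius $\varrho\in(0,1]$ such that $m$ has no zero on $|s|=\varrho$. On that circle, $|m|$ stays bounded below throughout a neighborhood of $(\zeta,b)$. Take a finite subcover, with radii $\varrho_v$, and a subordinate smooth partition of unity $\chi_v(\zeta,b)$. These choices depend only on $K$ and $L$.

Fix $l<K$. For $|s|=\varrho_v$ and $\zeta\ne0$, define
$$F_{v,s}(\zeta)=\chi_v(\zeta/|\zeta|,b)\,\frac{\zeta_l}{m(s;\zeta,b)},$$
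extended by zero where $\chi_v$ vanishes. This function is smooth and positively homogeneous of degree zero. By compactness, its derivatives of order at most $K$ are bounded by $C$ on $1/2\le|\zeta|\le2$, uniformly in $s$ and $b$.

Fix a smooth $\chi$ that equals $1$ on $|\zeta|\le1$ and $0$ on $|\zeta|\ge2$. Put
$$G_0=\chi(nU)U_l,\qquad G_{v,s}=(1-\chi(nU))F_{v,s}(U),$$
with $G_{v,s}=0$ where $U=0$. For every entire $f$, the mean value property gives
$$U_lf(0)=G_0f(0)+\sum_v\operatorname*{avg}_{|s|=\varrho_v}G_{v,s}\,m(s;U,b)f(s).\tag{14}$$

We now apply (11). First, $G_0=n^{-1}F(nU)$ with $F(\zeta)=\chi(\zeta)\zeta_l$. Second, $|U|\le C$, so for some integer $d_0\le C\log n$ we have $\chi(2^{-d_0}nU)=1$. Telescoping and homogeneity give
$$G_{v,s}=\sum_{d=1}^{d_0}\widetilde F_{v,s}(2^{-d}nU),\qquad\widetilde F_{v,s}(\zeta)=(\chi(\zeta)-\chi(2\zeta))F_{v,s}(\zeta).$$
Each $\widetilde F_{v,s}$ is supported in $1/2\le|\zeta|\le2$. Therefore
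$$\|\widehat G_0\|_1\le CD^{K/2}/n,\qquad\|\widehat G_{v,s}\|_1\le CD^{K/2}\log n.\tag{15}$$

**Step 5: an identity of measures.** For smooth $G$ on $\mathbb T^K$, define
$$\mu[G]=\sum_{\lambda\in\mathbb Z^K}\widehat G(\lambda)\,\delta_{\lambda_1a_1+\dots+\lambda_Ka_K}.$$
Then $\|\mu[G]\|_1\le\|\widehat G\|_1$. Its Fourier transform at $\omega\in\mathbb R^p$ is $G(\vartheta)$, where $\vartheta_k=\omega^\top a_k$.

The function $f(s)=\int e^{i\omega^\top x+sz(x)}\,dP^0(x)$ is entire. At $\omega$, the measure $(z^l\nu_I)*P^0$ has Fourier transform $U_l(\vartheta)f(0)$. By (13), the measure $e^{sz}\xi$ has Fourier transform $m(s;U(\vartheta),b)f(s)$. So (14) and Fourier uniqueness give
$$(z^l\nu_I)*P^0=\mu[G_0]*P^0+\sum_v\operatorname*{avg}_{|s|=\varrho_v}\mu[G_{v,s}]*(e^{sz}\xi).$$
The averages are finite measures, because the coefficients are continuous in $s$ and the total masses are uniformly bounded. By (4), (9) and (15),
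$$\|(z^l\nu_I)*P^0\|_{\mathcal A}\le CD^{K/2}(E\log n+1/n).$$

Finally, $\nu_J=Q_J(z)\nu_I$ is a combination of the measures $z^l\nu_I$, $l<K$, with coefficients at most $CD$. Moreover,
$$D^{1+K/2}\le C\theta^{-(2L-1)(L+1)}.$$
Together with (8), this proves (a). ∎

#### Part (b)

Write $E_0=\|\nu*P\|_{\mathcal B}$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in $[-1/4,1/4]$, and put $g(t)=\sum_kw_k\psi(b_k+t)$. Bernstein's inequality for such band-limited functions states that $\|g'\|_\infty\le\|g\|_\infty/4$. Splitting according to whether $|z|\le1$ gives
$$\Big|\int g(t+z)\,dP-g(t)\Big|\le\big(\tfrac14+2\tau(W)\big)\|g\|_\infty\le\tfrac34\|g\|_\infty .$$
On the other hand,
$$\Big|\int g(t+z)\,dP\Big|=\Big|\int\psi'(t')\,(\nu*P)\{z>t'-t\}\,dt'\Big|\le\|\psi'\|_{L^1}E_0 .$$
Taking the supremum over $t$ yields
$$\Big|\sum_kw_k\psi(b_k)\Big|\le\|g\|_\infty\le4\|\psi'\|_{L^1}E_0.\tag{16}$$

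Let $\psi_0$ be the Fourier transform of a fixed smooth, even probability density supported in $[-1/4,1/4]$. Then $\psi_0(0)=1$ and $\psi_0\ge1/2$ on $[-1,1]$. Take $Q$ with $I$ equal to the set of all indices. Multiplying by a polynomial does not enlarge Fourier support, so (16) applies to
$$\psi_1(t)=\psi_0(t-b_j)Q(t),\qquad\psi_2(t)=(t-b_j)\psi_1(t).$$

If $J=\{j\}$, then $\deg Q\le2L-1$. Using $\psi_1$ gives $|w_j|\le C\theta^{-(2L-1)}E_0$, which suffices.

If $J=\{j,j'\}$, then $\deg Q\le2L-2$. Put $d=b_{j'}-b_j$ and $v=\psi_1(b_{j'})$. Using both functions gives
$$|w_j+w_{j'}v|+|w_{j'}dv|\le C\theta^{-(2L-2)}E_0 .$$
By (7), $|v|\ge c$ and $|v-1|\le C|d|/\theta$. Hence
$$|w_j+w_{j'}|+|w_{j'}||d|/\theta\le C\theta^{-(2L-1)}E_0 .$$
Now write $\nu_J*P=(w_j+w_{j'})P_{a_j}+w_{j'}(P_{a_{j'}}-P_{a_j})$. By (3) and (6), $\|P_{a_{j'}}-P_{a_j}\|_{\mathcal A}\le CB|d|/\theta$. This proves (b). ∎

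### A.3 Proofs of Proposition 2 and Corollary 1

**Proposition 2.** Let $p_y$ be the source class probabilities and $e_y$ the standard basis vectors. For $y\ne y'$, put $v=e_y/p_y-e_{y'}/p_{y'}$. Since $p_y+p_{y'}\le1$, we have $\|v\|_2\ge\sqrt8$. Also, $(\mathsf Cv)_i=(S_y-S_{y'})(g\circ\phi=i)$. Therefore
$$\sqrt8\le\kappa\|\mathsf Cv\|_2\le\kappa\sqrt L\,\|S_y-S_{y'}\|_\phi .$$
It follows that $\gamma_\phi\ge(\sqrt8-1/2)/(\kappa\sqrt L)\ge2/(\kappa\sqrt L)$. ∎

**Corollary 1.** Halfspaces with normals in a $q$-dimensional space have VC dimension at most $q+1$, so $\mathcal B$ has VC dimension $O(V+q)$. A class of VC dimension $d$ has Rademacher complexity $O(\sqrt{d/n})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Thus $r\le Cr_n$.

In (i) and (ii), $\Delta_\rho=0$. Apply Theorem 1(a) with $W=\rho+\sigma$ and $W=\rho+\sigma\log n$, respectively.

In (iii), the total variation distance between Gaussians gives
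$$\|P_a-P\|_{\mathcal A}\le\sqrt{a^\top\Sigma^{-1}a/(2\pi)}\le\sqrt{a^\top\Sigma_0^{-1}a}=|a|_{\mathcal U}.$$
Since $\|T_y-T_{y'}\|_\phi\ge\gamma_\phi\ge\rho$, the target centers are $\rho$-separated, and $\Delta_\rho=0$. Chebyshev's inequality gives $\tau(3)\le2/9$. As $\rho\le1$, Theorem 1(b) applies with $B=1$ and $W=3$. The event (5) depends on $\mathcal U$ only through its span, so $\Sigma_0$ may depend on the data. ∎

## Appendix B. Proof of Theorem 2

**Part (a).** Let $\epsilon$ be uniform on $[-2,2]\times[-1/2,1/2]$. The source centers are $(y,0)$. For $s=\pm1$, the target centers are $(0,sy)$. Then $\Gamma_\phi=1/2$, $\Psi_\phi=1/4$, and the oracle risk is zero.

The data have the same law for both values of $s$. The two target risks satisfy $\mathcal R_+(h)+\mathcal R_-(h)=1$ for every $h$. So one of the two expected risks is at least $1/2$.

**Part (b).** We use Assouad's method. Put $k=p-1$ and $\eta=\frac14\sqrt{k/N}\le\frac14$. For $s\in\{\pm1\}^k$, let $J$ be uniform on $\{1,\dots,k\}$. Let $Z\in\{\pm1\}$ satisfy $\mathbb P(Z=1\mid J=j)=(1+s_j\eta)/2$, with $(Z,J)$ independent of $Y$. In both domains, set
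$$X=(Y+Z,e_J)\in\mathbb R^p .$$
After centering, the noise has norm at most $2\sqrt2$. We have $\Psi_\phi=0$, and the threshold $1$ shows that $\Gamma_\phi\ge3/8$.

The Bayes rule is the halfspace $\operatorname{sign}(x_1-\sum_js_jx_{j+1})$. Each point $(0,e_j)$ at which a classifier differs from $-s_j$ costs excess risk $\eta/(2k)$.

Give the estimator the target labels as well. If $s$ and $s'$ differ in one coordinate, the Kullback–Leibler divergence between the two data laws is
$$\frac{2N\eta}k\log\frac{1+\eta}{1-\eta}\le\frac{8N\eta^2}k=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $s$, the estimator therefore errs at each $(0,e_j)$ with probability at least $1/4$. Its average excess risk is at least $\eta/8$, as claimed.

**Part (c).** Let $Z$ be uniform on $[-D,D]$, with $D>1$. Let $\epsilon=(0,Z)$ with probability $1/3$ and $\epsilon=(Z,0)$ with probability $2/3$. The source centers are $(y,0)$. For $s=\pm1$, the target centers are $(y,sy)$.

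The first coordinate is an exact CIC, and the threshold $0$ shows that $\Gamma_\phi\ge1/3$. The rules $\operatorname{sign}(x_1)$ and $\operatorname{sign}(sx_2)$ show that $\mathcal R(h^\star)\le1/3$ and $\mathcal R(h_{\rm oracle})\le1/6$.

Shifting $Z$ by $2$ changes its law by $1/D$ in total variation. For the first type of noise, $X=(y,sy+Z)$. For the second, put $t=sy$, so that $X=(st+Z,t)$ with label $st$. Hence the two target marginals are within $1/D$, and the two data laws are within $N/D$. For every $h$ and $t=\pm1$,
$$\mathbb P\big(h(t+Z,t)\ne t\big)+\mathbb P\big(h(-t+Z,t)\ne-t\big)\ge1-1/D .$$
So $\mathcal R_+(h)+\mathcal R_-(h)\ge\frac23(1-1/D)$, and
$$\mathbb E_+\mathcal R_+(\widetilde h)+\mathbb E_-\mathcal R_-(\widetilde h)\ge\tfrac23-(N+1)/D .$$
Taking $D\ge(N+1)/(2\beta)$ completes the proof. ∎
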